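\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\mf}{m_{\mathrm{full}}}

\begin{document}

\title{Bootstrap Model Confidence Bounds Based on AIC or Cross-Validation Can Fail with Three Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\citet{LPK}, henceforth LPK, showed that the bootstrap model confidence set (MCS) of \citet{Li} has minimal coverage probability tending to zero under the consistency assumptions for which it was proposed. They left open whether conservative selectors do better. At nominal level $0.9$, the smallest coverage found in their simulations was $0.92$ for AIC and $0.94$ for the cross-validated Lasso. This note takes up the question for the residual bootstrap in Gaussian linear regression with a fixed number $p$ of regressors. There are three results.

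First, let the Lasso be tuned in every bootstrap sample by cross-validation over its whole path. Then the coverage probability at a \emph{fixed} parameter can converge to zero as the sample size and the number of bootstrap replications grow. This is worse than the defect found by LPK, where coverage at every fixed parameter tends to one. At level $0.9$ and with ten asymptotically balanced folds, it happens in the very design that LPK simulated. It also happens with three regressors, two of which have correlation $0.91$, and in every asymptotically nonsingular design with at least $588$ regressors.

Second, for every $p\geq 3$ and every nominal level above $1/2$, there are nonsingular designs in which the large-sample minimal coverage is as small as one likes. This holds for AIC. It also holds for the global minimizer under any scale family of concave penalties, such as Lasso, SCAD or MCP, provided the errors of the fitted values are bounded in probability with bounds that do not depend on the design. Cross-validation with more than $p$ folds meets this proviso.

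Third, the number three cannot be lowered in the second result. With two regressors, AIC, and resampling around the full least-squares fit, the nominal $95\%$ MCS has large-sample coverage of at least $94\%$, uniformly over designs and parameters.

Some related facts are known. \citet{Leng} showed that the Lasso tuned for prediction is not selection consistent. \citet{CD} proved this for $K$-fold cross-validation with fixed $p$, together with $\sqrt n$-consistency of the estimator. Drawing on high-dimensional results about the Lasso path, \citet[Section 9.1]{LB} argued that a collection of bootstrapped Lasso models will rarely contain the true one. For confidence intervals after conservative selection, see \citet{KL}. Inconsistency of the selector does not decide our question, however, because the MCS contains all models between its two bounds, whether or not they were ever selected. Indeed, the third result concerns an inconsistent selector.

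We now fix the setting. Let $Y=X\theta+\epsilon$ with $X$ a nonstochastic $n\times p$ matrix and $\epsilon\sim N(0,\sigma^2I_n)$. We put $\sigma=1$. [Other values reduce to this one on dividing $Y$, $\theta$ and the tuning parameter by $\sigma$.] Write $m^*(\theta)=\{i:\theta_i\neq0\}$ and $\mf=\{1,\dots,p\}$. A \emph{design with limit $Q$} is a sequence of matrices $X$ such that $G=X'X/n$ converges to a positive definite matrix $Q$ with unit diagonal. The selected model $\hat m$ is the support of a global minimizer $\hat\theta$ of
\begin{equation}\label{crit}
\|Y-X\vartheta\|^2+\sum_{i=1}^p\rho_\lambda(\sqrt n\,\vartheta_i),
\qquad \rho_\lambda(t)=\lambda^2\rho(|t|/\lambda),\quad \rho_0=0,
\end{equation}
where $\lambda=\hat\lambda\geq0$ may depend on the data. The function $\rho:[0,\infty)\to[0,\infty)$ is nondecreasing, concave and not identically zero, with $\rho(0)=0$. Hence $\rho_\lambda(t)$ is nondecreasing in $|t|$ and in $\lambda$, and it tends to zero as $\lambda\to0$. The Lasso is $\rho(t)=2t$, and SCAD and MCP are also of this form. So is all-subsets AIC, which minimizes $n\log RSS(m)+2|m|$: take $\rho(t)=I(t>0)$ and $\hat\lambda^2=2RSS(\hat m)/n$. [To see this, apply $\log x\leq x-1$ to $x=RSS(m)/RSS(\hat m)$.]

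When $K$-fold cross-validation is used, $K\geq2$ is fixed and the design includes a nonrandom partition into folds $(Y_k,X_k)$ of sizes $n_k$. We assume $n_k/n\to1/K$ and $G_k=X_k'X_k/n_k\to Q$; compare condition (C.1) of \citet{CD}. The subscript $-k$ refers to the data outside fold $k$. The estimator $\hat\theta_{-k}(\lambda)$ minimizes (\ref{crit}) with the first term replaced by $n(n-n_k)^{-1}\|Y_{-k}-X_{-k}\vartheta\|^2$, and $\hat\lambda$ minimizes
\[
CV(\lambda)=\sum_{k=1}^K\|Y_k-X_k\hat\theta_{-k}(\lambda)\|^2\qquad\text{over }\lambda\geq0 .
\]

The residual bootstrap with \emph{center} $\bar\theta=\bar\theta(Y)$ generates $Y^{(b)}=X\bar\theta+\epsilon^{(b)}$ for $b=1,\dots,B$. The entries of $\epsilon^{(b)}$ are drawn independently from the mean-corrected entries of $Y-X\bar\theta$. Applying the selector, including its tuning rule, to $Y^{(b)}$ gives $\hat\theta^{(b)}$ and $\hat m^{(b)}$. Let $\hat r(m_1,m_2)$ be the fraction of bootstrap models with $m_1\subseteq\hat m^{(b)}\subseteq m_2$. The exact bootstrap, in which fractions are conditional probabilities given $Y$, is included as $B=\infty$.

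Fix $0<\alpha<1/2$. Program (2) of \citet{Li} finds the smallest width $|m_2|-|m_1|$ at which $\hat r(m_1,m_2)\geq1-\alpha$ is possible. It returns a pair $(\hat m_L,\hat m_U)$ that maximizes $\hat r$ at this width; ties may be broken in any way. The coverage probability of the MCS is
\[
CP_n(\theta)=P_{n,\theta}\bigl(\hat m_L\subseteq m^*(\theta)\subseteq\hat m_U\bigr).
\]

Two preliminary observations will be used repeatedly. The first is the coupling argument of \citet{Fr}. Suppose that $\|X(\bar\theta-\theta)\|^2/n\to0$ in probability. Let $\Delta_n$ be the Mallows ($L_2$-Wasserstein) distance between the resampling distribution and $N(0,1)$. The same distance for the empirical distribution of the true errors tends to zero \citep[Lemma 8.4]{BF}, and $\Delta_n$ exceeds it by at most $|n^{-1}\sum_i\epsilon_i|+n^{-1/2}\|X(\bar\theta-\theta)\|$. Thus $\Delta_n=o_P(1)$. Coupling each entry optimally, we obtain $\xi\sim N(0,I_n)$, independent of $Y$, such that given $Y$ the entries of $\epsilon^{(b)}-\xi$ are independent with mean zero and variance $\Delta_n^2$. Therefore
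\begin{equation}\label{couple}
u'(\epsilon^{(b)}-\xi)=o_P(1)\quad\text{and}\quad\|\epsilon^{(b)}\|^2/n=1+o_P(1)
\end{equation}
for any sequence of nonrandom unit vectors $u$. We can thus treat the original sample and a bootstrap sample together. We call either one a \emph{sample with parameter $\theta^\circ$}, where $\theta^\circ=\theta$ and $\xi=\epsilon$ in the first case, and $\theta^\circ=\bar\theta$ in the second.

The second observation concerns cross-validation in such a sample. Let $\gamma$, $\gamma_k$ and $\gamma_{-k}$ be $\sqrt n$ times the least-squares estimators from all data, from fold $k$, and from the data outside fold $k$. Put
\[
d_k=\gamma_{-k}-\gamma,\qquad v=\gamma-\sqrt n\,\hat\theta,\qquad v_k(\lambda)=\gamma_{-k}-\sqrt n\,\hat\theta_{-k}(\lambda),
\]
and let $G_{-k}=X_{-k}'X_{-k}/(n-n_k)$. The vectors $N_k=(X_k'X_k)^{-1/2}X_k'\xi_k$ are independent $N(0,I_p)$; let $\bar N$ be their mean. By (\ref{couple}),
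\begin{equation}\label{folds}
Q^{1/2}(\gamma-\sqrt n\,\theta^\circ)=\sqrt K\,\bar N+o_P(1),\qquad
Q^{1/2}d_k=\frac{\sqrt K}{K-1}(\bar N-N_k)+o_P(1),
\end{equation}
and likewise $\gamma_k-\gamma_{-k}=-Kd_k+o_P(1)$. In particular, $\sum_kd_k=o_P(1)$. With the notation $\|x\|_Q^2=x'Qx$ we have
\begin{equation}\label{cv}
CV(\lambda)-CV(0)=\sum_k\frac{n_k}{n}\Bigl\{\|\gamma_k-\gamma_{-k}+v_k(\lambda)\|_{G_k}^2-\|\gamma_k-\gamma_{-k}\|_{G_k}^2\Bigr\}.
\end{equation}
Since $CV(\hat\lambda)\leq CV(0)$, the triangle inequality gives
\begin{equation}\label{tight}
\sum_k\|v_k(\hat\lambda)\|_Q^2\leq4K^2\sum_k\|d_k\|_Q^2+o_P(1).
\end{equation}

We begin with the fixed-parameter result. Let $p\geq2$, and let $\theta$ have exactly one zero coordinate, say the $j$-th. Let $s$ be its vector of signs, so that $s_j=0$. Define
\[
V=(Q^{-1})_{jj},\qquad a=\frac{(Q^{-1}s)_j}{V},\qquad H=\frac{s'Q^{-1}s}{V}-a^2,\qquad c_K=\frac{2K}{\pi\sqrt{K-1}} .
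\]
The Cauchy--Schwarz inequality shows that $H>0$. Put
\[
q=\frac{c_K}{H}\quad\text{if }|a|\leq1,\qquad\qquad q=\frac{c_K(1+|a|)}{H+(|a|-1)^2}\quad\text{if }|a|>1 .
\]

\begin{proposition}\label{p1}
Consider the $K$-fold cross-validated Lasso in a design with limit $Q$, and a fixed $\theta$ as above. Let the center $\bar\theta$ converge to $\theta$ in probability.

(a) We have $P(\hat m^{(b)}\neq\mf\mid Y)\leq q+o_P(1)$. If $q<\alpha$ and $B\to\infty$, then
\[
P_{n,\theta}(\hat m_L=\hat m_U=\mf)\to1\qquad\text{and}\qquad CP_n(\theta)\to0 .
\]
If $q<\alpha$ and $B$ is fixed, then $\limsup_nCP_n(\theta)\leq P\{\mathrm{Bin}(B,q)>\alpha B\}$.

(b) Suppose instead that the value $\hat\lambda$ from the original sample is reused in all bootstrap samples, and that $B\to\infty$. Then
\[
\limsup_nCP_n(\theta)\leq P\bigl\{\chi^2_{K-1}\geq2(K-1)\alpha^2/(\pi q^2)\bigr\}.
\]

(c) If $p\geq1+(3+c_K/\alpha)^2$, then for every $Q$ there is a sign vector $s$ with exactly one zero for which $q<\alpha$.
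\end{proposition}

\begin{proof}
(a) Consider a sample with parameter $\theta^\circ$. The optimality conditions for the Lasso read $G_{-k}v_k(\lambda)=\lambda g$, where $g$ is a subgradient of the $\ell_1$-norm at $\hat\theta_{-k}(\lambda)$. For $i\neq j$ we have $s_i\gamma_{-k,i}\to\infty$ in probability, while $v_k(\hat\lambda)=O_P(1)$ by (\ref{tight}). Hence $g_i=s_i$ at $\lambda=\hat\lambda$ with probability tending to one, which shows that $\hat\lambda=O_P(1)$.

Fix $L<\infty$. The optimality conditions show that $v_k(\lambda)$ is bounded for $\lambda\leq L$. So, with probability tending to one, $g_i=s_i$ for all $i\neq j$ and all $\lambda\leq L$. On this event $v_k(\lambda)=\lambda G_{-k}^{-1}(s+g_je_j)$, where $e_j$ is the $j$-th unit vector. The subgradient condition on $g_j$ then says that the $j$-th coordinate of $v_k(\lambda)$ is the point of the interval
\[
\lambda(G_{-k}^{-1}s)_j+\lambda(G_{-k}^{-1})_{jj}\,[-1,1]
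\]
nearest to $\gamma_{-k,j}$. The same description holds for the fit to all data, with $G$ and $\gamma$ in place of $G_{-k}$ and $\gamma_{-k}$.

Put $\ell=\lambda\sqrt V$, $T=\gamma_j/\sqrt V$, $D_k=d_{k,j}/\sqrt V$ and $S=\sum_k|D_k|$. Let $u_k(\ell)$ be the point of $\ell[a-1,a+1]$ nearest to $T+D_k$. A nearest point moves by no more than the endpoints of the interval do. Hence, uniformly in $\lambda\leq L$,
\[
v_k(\lambda)=\lambda Q^{-1}s+\{u_k(\ell)-a\ell\}\,Q^{-1}e_j/\sqrt V+o_P(1).
\]
Up to $o_P(1)$ terms, it follows that
\[
\|v_k(\lambda)\|_Q^2=H\ell^2+u_k(\ell)^2,\qquad d_k'Qv_k(\lambda)=\lambda d_k's+D_k\{u_k(\ell)-a\ell\}.
\]
Insert this in (\ref{cv}) and use $\sum_kd_k=o_P(1)$. We obtain $CV(\lambda)-CV(0)=f(\ell)+o_P(1)$ uniformly in $\lambda\leq L$, where
\begin{equation}\label{f}
f(\ell)=H\ell^2+\frac1K\sum_ku_k(\ell)^2-2\sum_kD_k\{u_k(\ell)-a\ell\}.
\end{equation}
Both $\hat\ell=\hat\lambda\sqrt V$ and $S$ are $O_P(1)$, and $L$ is arbitrary. Therefore
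\[
f(\hat\ell)\leq\min\{f(0),f(S/H)\}+o_P(1).
\]

Suppose that $|a|\leq1$, and put $\ell_0=S/H$. The intervals $\ell[a-1,a+1]$ contain zero and increase with $\ell$, so $u_k(\ell)^2$ is nondecreasing. Moreover, $u_k(\ell)-a\ell$ is continuous and piecewise linear with slopes in $\{-1,1,-a\}$. For $\ell\geq\ell_0$ this gives
\[
f(\ell)-f(\ell_0)\geq H(\ell^2-\ell_0^2)-2S(\ell-\ell_0)=H(\ell-\ell_0)^2 .
\]
Suppose next that $|a|>1$, and put $H_1=H+(|a|-1)^2$ and $\ell_0=2S/H_1$. We have $|u_k(\ell)|\geq(|a|-1)\ell$ and $|u_k(\ell)-a\ell|\leq\ell$. For $\ell\geq\ell_0$ this gives
\[
f(\ell)-f(0)\geq H_1\ell^2-2S\ell\geq H_1(\ell-\ell_0)^2 .
\]
In both cases $\hat\ell\leq\ell_0+o_P(1)$. Also in both cases, the union of the intervals $\ell[a-1,a+1]$ over $0\leq\ell\leq\ell_0$ equals $SJ$, where $J$ is a nonrandom interval of length $2q/c_K$.

Now turn to the fit to all data. With probability tending to one it retains every $i\neq j$, and it drops $j$ only if $\gamma_j$ lies in the interval described above. Hence, for every $\eta>0$,
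\begin{equation}\label{drop}
P\{\text{the selected model is not }\mf\text{ and }\mathrm{dist}(T,SJ)>\eta\}\to0 .
\end{equation}
The variables $Z_k=e_j'Q^{-1/2}N_k/\sqrt V$ are independent $N(0,1)$, and by (\ref{folds})
\[
T=\sqrt{n/V}\,\theta_j^\circ+\sqrt K\,\bar Z+o_P(1),\qquad
S=S_0+o_P(1),\qquad S_0=\frac{\sqrt K}{K-1}\sum_k|Z_k-\bar Z| .
\]
Note that $ES_0=c_K\sqrt{\pi/2}$. For a bootstrap sample, $Y$, $\bar Z$ and $S_0$ are independent, and the density of $\sqrt K\bar Z$ is at most $(2\pi)^{-1/2}$. So (\ref{drop}) yields
\[
P(\hat m^{(b)}\neq\mf\mid Y)\leq\frac{(2q/c_K)ES_0+4\eta}{\sqrt{2\pi}}+o_P(1)=q+\frac{4\eta}{\sqrt{2\pi}}+o_P(1).
\]
As $\eta$ is arbitrary, the first claim follows.

If at most a fraction $\alpha$ of the bootstrap models differ from $\mf$, then $\hat r(\mf,\mf)\geq1-\alpha>1/2$. In that case $\hat m_L=\hat m_U=\mf$, and $m^*(\theta)$ is not covered. Given $Y$, the number of bootstrap models that differ from $\mf$ is binomial, and the remaining claims follow.

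(b) The argument for (\ref{drop}) applies with $S$ taken from the original sample and $T$ from the bootstrap sample. Conditioning on $Y$ now gives
\[
P(\hat m^{(b)}\neq\mf\mid Y)\leq qS/ES_0+o_P(1).
\]
Hence $\limsup_nCP_n(\theta)\leq P(S_0\geq\alpha ES_0/q)$. It remains to note that $S_0^2\leq K^2(K-1)^{-2}\sum_k(Z_k-\bar Z)^2$ by the Cauchy--Schwarz inequality.

(c) Choose $j$ to minimize $(Q^{-1})_{jj}$. The average of $s'Q^{-1}s$ over all choices of the other signs is $\sum_{i\neq j}(Q^{-1})_{ii}\geq(p-1)V$. So for some $s$ the number $x=(H+a^2)^{1/2}$ is at least $\sqrt{p-1}\geq3+c_K/\alpha$. The triangle inequality in the plane gives $H+\max(|a|-1,0)^2\geq(x-1)^2$. Therefore
\[
q\leq\frac{c_K(x+1)}{(x-1)^2}<\frac{c_K}{x-3}\leq\alpha .\qedhere
\]
\end{proof}

Applied to the original sample, the first step of the proof recovers the fact, due to \citet{CD}, that the cross-validated Lasso is $\sqrt n$-consistent at $\theta$. The center may therefore be the Lasso itself or least squares. It may also be the Lasso hard-thresholded at a level tending to zero, as in the modified residual bootstrap of \citet{CL} that \citet{Li} and LPK use.

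Formula (\ref{f}) explains the failure. Shrinking the nonzero coefficients costs $H\ell^2$, and their contributions to the linear term cancel across folds. Only the single zero coefficient can make shrinkage pay. When $H$ is large, cross-validation therefore chooses a penalty too small to remove that coefficient, and the bootstrap reports the full model with confidence. [The effect does not rest on a violation of the strong irrepresentable condition of \citet{ZY}. That condition reads $|a|<1$ here, and it holds in the three explicit examples given at the end of this note.]

We next consider general penalties and tuning rules. As in LPK, the parameter now depends on the sample size. In place of selection consistency we assume the following.

\medskip
\noindent(C) For every $\eta>0$ there is an $R<\infty$ such that, for every design with $p$ regressors and every $\beta\in\mathbb R^p$, with $\theta=\beta/\sqrt n$,
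\[
\limsup_nP_{n,\theta}\bigl(\|X(\bar\theta-\theta)\|+\|X(\hat\theta^{(b)}-\theta)\|>R\bigr)\leq\eta .
\]

In words, the center and the bootstrap estimator both estimate $X\theta$ at the rate of least squares, with constants free of the design and of $\beta$.

\begin{proposition}\label{p2}
Let $p\geq3$, and let $\rho$ be any function as in (\ref{crit}).

(a) Assume (C). For every $\delta\in(0,1)$ there are a positive definite $Q$ with unit diagonal and a vector $\beta$ such that, for every design with limit $Q$ and every sequence of values of $B$,
\[
\limsup_n\inf_{\theta\in\mathbb R^p}CP_n(\theta)\leq\limsup_nCP_n(\beta/\sqrt n)\leq\delta .
\]

(b) Let the center be $\hat\theta$, or the least-squares estimator in $\hat m$ or in $\mf$. Then (C) holds in each of the following cases:
\begin{itemize}
\item[(i)] the tuning rule guarantees $\|Y-X\hat\theta\|^2\leq(1+C/n)RSS(\mf)$ for a constant $C$ free of $n$, $X$ and $Y$, as AIC does;
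\item[(ii)] the tuning rule is $K$-fold cross-validation with $K>p$, or any rule with $CV(\hat\lambda)\leq CV(0)$ for such a $K$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\mathcal G$ be the set of models that contain variable $3$ and omit at most one variable. Let $F$ be the fraction of bootstrap models outside $\mathcal G$. We first show that the MCS does not contain $\mf\setminus\{3\}$ if $pF\leq\alpha$.

Suppose that it does. Then $3\notin\hat m_L$. Also $\hat m_U=\mf$, because otherwise $3\notin\hat m_U$ and $\hat r(\hat m_L,\hat m_U)\leq F<1-\alpha$. For $i\in\hat m_L$, let $F_i$ be the fraction of bootstrap models equal to $\mf\setminus\{i\}$. Replacing $i$ by $3$ in $\hat m_L$ preserves the width and changes $\hat r$ by at least $F_i-F$. Since $\hat r$ is maximal at this width, $F_i\leq F$. But then
\[
\hat r(\hat m_L\cup\{3\},\mf)\geq1-F-\sum_{i\in\hat m_L}F_i\geq1-pF\geq1-\alpha ,
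\]
which contradicts the minimality of the width. By Markov's inequality, we conclude that
\begin{equation}\label{markov}
CP_n(\theta)\leq(p/\alpha)\,P_{n,\theta}(\hat m^{(b)}\notin\mathcal G)\qquad\text{if }m^*(\theta)=\mf\setminus\{3\}.
\end{equation}

Put $\eta=\alpha\delta/(3p)$. Take $R$ from (C), enlarged so that $P(\chi_p^2>R^2)\leq\eta$. Define
\[
M=R+2,\qquad\mu=M\Bigl(e_2+\sum_{i\geq4}e_i\Bigr),\qquad\Gamma=\|\mu\|+2R+1,\qquad\omega=\frac{\eta}{4M}.
\]
Let $\tau\in(0,1)$ be a small number, to be chosen depending only on $\rho$ and these constants. Put $\kappa=(1-\tau^2)^{1/2}$ and $\kappa_1=(1-\omega^2\tau^2)^{1/2}$. Define the $p\times p$ matrix $A$ by $Ae_i=e_i$ for $i\geq4$ and
\[
Ae_1=\kappa e_1+\tau e_2,\qquad Ae_2=\kappa e_1-\tau e_2,\qquad
Ae_3=\begin{cases}e_3&\text{if $\rho$ is unbounded,}\\ \kappa_1e_1+\omega\tau e_3&\text{if $\rho$ is bounded.}\end{cases}
\]
Then $Q=A'A$ is positive definite with unit diagonal. Let
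\[
\beta=A^{-1}\mu=\Bigl(\frac M{2\tau},-\frac M{2\tau},0,M,\dots,M\Bigr)' .
\]

For a design with limit $Q$, put $A_n=AQ^{-1/2}G^{1/2}$ and $U=XA_n^{-1}/\sqrt n$. Then $A_n\to A$ and $U'U=I_p$. Write $z=U'Y^{(b)}$, and let $\lambda$ be the tuning parameter chosen in the bootstrap sample. The vector $\hat\beta=\sqrt n\,\hat\theta^{(b)}$ minimizes
\begin{equation}\label{red}
\|z-A_nx\|^2+\sum_i\rho_\lambda(x_i)\qquad\text{over }x\in\mathbb R^p .
\end{equation}
By (\ref{couple}), $z=\sqrt nA_n\bar\theta+U'\xi+o_P(1)$, where $U'\xi$ is standard normal and independent of $\bar\theta$. Together with (C), this shows that the event
\[
E_n=\bigl\{\|A\hat\beta-\mu\|\leq M-1,\ \ \|z\|\leq\Gamma,\ \ |z_3|\geq\eta\bigr\}
\]
has probability at least $1-3\eta+o(1)$ under $\theta=\beta/\sqrt n$. In view of (\ref{markov}), it suffices to show that $\hat m^{(b)}\in\mathcal G$ on $E_n$ for all large $n$.

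On $E_n$ the vector $\nu=A\hat\beta$ satisfies $|\nu_1|\leq M$, $1\leq\nu_2\leq2M$, and $\hat\beta_i=\nu_i\geq1$ for $i\geq4$. Since $\nu_2=\tau(\hat\beta_1-\hat\beta_2)$, one of $|\hat\beta_1|$ and $|\hat\beta_2|$ is at least $1/(2\tau)$. Comparing $\hat\beta$ with $x=0$ in (\ref{red}) gives
\begin{equation}\label{lam}
\rho_\lambda\bigl(1/(2\tau)\bigr)\leq\Gamma^2 .
\end{equation}
It remains to exclude $\hat\beta_3=0$. So assume $\hat\beta_3=0$, which entails $\nu_3=0$. We shall find an $x$ that improves on $\hat\beta$ by a fixed positive amount when $A_n$ is replaced by $A$ in (\ref{red}). For fixed $\tau$, the vectors $z$, $\hat\beta$ and $x$ range over bounded sets. As $A_n\to A$, this contradicts the optimality of $\hat\beta$ for all large $n$.

Let $\rho$ be unbounded. Choose $\lambda_0>0$ with $\rho_{\lambda_0}(\eta)\leq\eta^2/2$, and then $\tau$ so small that $\rho_{\lambda_0}(1/(2\tau))>\Gamma^2$. By (\ref{lam}), $\lambda<\lambda_0$. Obtain $x$ from $\hat\beta$ by setting the third coordinate to $\eta\,\mathrm{sign}(z_3)$. The squared distance falls by $2\eta|z_3|-\eta^2\geq\eta^2$, and the penalty rises by at most $\eta^2/2$.

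Let $\rho$ be bounded, with supremum $\bar\rho$. Choose $\lambda_1$ with $\lambda_1^2\bar\rho>\Gamma^2$. For small $\tau$ we have $\rho_{\lambda_1}(1/(2\tau))>\Gamma^2$, and so $\lambda<\lambda_1$ by (\ref{lam}). The numbers $\hat\beta_1$ and $\hat\beta_2$ equal $\nu_1/(2\kappa)\pm\nu_2/(2\tau)$, so both have modulus at least $1/(4\tau)$ for small $\tau$. Replace the first three coordinates of $\hat\beta$ by either
\[
\Bigl(\frac{\nu_2}{\tau},\,0,\,\frac{\nu_1-\kappa\nu_2/\tau}{\kappa_1}\Bigr)
\qquad\text{or}\qquad
\Bigl(0,\,-\frac{\nu_2}{\tau},\,\frac{\nu_1+\kappa\nu_2/\tau}{\kappa_1}\Bigr).
\]
The resulting vector $x$ satisfies $Ax=\nu+ye_3$ with $y=\omega(\tau\nu_1\mp\kappa\nu_2)/\kappa_1$. For small $\tau$ the two values of $y$ have opposite signs and satisfy $\omega/2\leq|y|\leq\eta$. Take the one with the sign of $z_3$. The squared distance falls by $2|y||z_3|-y^2\geq\omega\eta/2$. Since at most two of $x_1,x_2,x_3$ are nonzero, the penalty rises by at most
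\[
2\lambda_1^2\bigl\{\bar\rho-\rho\bigl(1/(4\tau\lambda_1)\bigr)\bigr\},
\]
which is below $\omega\eta/4$ for small $\tau$. This proves (a).

(b) Call a sequence of nonnegative random variables $W_n$ \emph{uniformly bounded} if for every $\eta>0$ there is an $R$, free of the design and of $\beta$, with $\limsup_nP(W_n>R)\leq\eta$. It suffices to show that $\|v\|_G$ is uniformly bounded in any sample with parameter $\theta^\circ=O_P(n^{-1/2})$. Indeed, $\|\gamma-\sqrt n\theta^\circ\|_G^2$ is asymptotically $\chi_p^2$, and refitting by least squares only moves $X\hat\theta$ closer to the full least-squares fit. The claim for the original sample thus shows that $\|X(\bar\theta-\theta)\|$ is uniformly bounded. Then (\ref{couple}) holds and $\bar\theta=O_P(n^{-1/2})$. The claim for a bootstrap sample shows in turn that $\|X(\hat\theta^{(b)}-\bar\theta)\|$ is uniformly bounded, and (C) follows.

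In case (i), $\|v\|_G^2\leq C\cdot RSS(\mf)/n\leq C+o_P(1)$. [For AIC, comparison with the full model gives $RSS(\hat m)\leq e^{2p/n}RSS(\mf)$.]

In case (ii), write $v_k=v_k(\hat\lambda)$. By (\ref{folds}) and (\ref{tight}), $\|d_k\|_Q$ and $\|v_k\|_Q$ are uniformly bounded. Comparing $\hat\theta$ with zero gives $\|v\|_G\leq\|\gamma\|_G=O_P(1)$, although this bound is not uniform. Each of $\hat\theta$ and $\hat\theta_{-k}(\hat\lambda)$ does at least as well as the other in its own criterion. When these two inequalities are added, the penalties cancel and we are left with
\[
\|v\|_G^2+\|v_k\|_{G_{-k}}^2\leq\|v_k-d_k\|_G^2+\|v+d_k\|_{G_{-k}}^2 .
\]
All vectors here are $O_P(1)$, so $-v'Qd_k\leq\|d_k\|_Q(\|d_k\|_Q+\|v_k\|_Q)+o_P(1)$. Consequently
\[
\iota_n\|v\|_Q\leq\max_k\|d_k\|_Q(\|d_k\|_Q+\|v_k\|_Q)+o_P(1),\qquad
\iota_n=\min_{\|w\|=1}\max_k\,(-w'Q^{1/2}d_k).
\]
By (\ref{folds}), $\iota_n$ has a limit distribution that depends only on $p$ and $K$. The vectors $N_k-\bar N$ sum to zero, and they almost surely span $\mathbb R^p$ because $K>p$. The limit is therefore almost surely positive. Hence $\|v\|_Q$ is uniformly bounded, and so is $\|v\|_G$.
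\end{proof}

The two cases in the proof of Part (a) reflect different mechanisms. With an unbounded penalty, a good fit to the contrast between two similar regressors forces $\lambda$ to be small, and an unrelated third regressor is then almost always kept. With a bounded penalty, as for AIC, SCAD and MCP, the models $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ fit almost equally well and are penalized almost equally. Near the true mean, the true model $\{1,2\}$ lies between the other two. On whichever side the noise falls, a false model is almost always closer.

Both constructions use three regressors. The next result shows that Proposition~\ref{p2} is false for $p=2$, even for a procedure covered by its Part (b).

\begin{proposition}\label{p3}
Let $p=2$ and $\alpha\leq0.05$. Use all-subsets AIC, let the center be the least-squares estimator in $\mf$, and let $B\to\infty$. Then
\[
\liminf_n\ \inf_X\ \inf_{\theta\in\mathbb R^2}CP_n(\theta)\geq1-1.2\,\alpha ,
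\]
where $X$ ranges over all $n\times2$ matrices of rank two.
\end{proposition}

\begin{proof}
Take arbitrary sequences of matrices $X$ and parameters $\theta$. Relation (\ref{couple}) holds because $\|X(\bar\theta-\theta)\|^2\sim\chi_2^2$. Choose orthonormal coordinates in the column space such that the two regressors span the lines through $(1,0)'$ and $(\cos\psi,\sin\psi)'$, with $0<\psi\leq\pi/2$. Let $z$ and $w$ be the coordinates of the projections of $Y$ and $Y^{(b)}$. Then $w=z+\zeta+o_P(1)$, where $\zeta\sim N(0,I_2)$ is independent of $Y$. The model $\hat m^{(b)}$ minimizes the squared distance from $w$ to the span of $m$ plus $\lambda^2|m|$, where $\lambda^2=2+o_P(1)$.

We record three facts.
\begin{itemize}
\item If $|w_2|>\lambda$ and $\|w\|^2>2\lambda^2$, then $\mf$ beats both $\{1\}$ and $\emptyset$, so variable $2$ is selected.
\item If $w_1w_2<0$ and $|w_2|<\lambda$, then variable $2$ is not selected. Indeed, $\{1\}$ beats $\mf$. Also $|w_1\cos\psi+w_2\sin\psi|<\max(|w_1|,\lambda)$, so $\{1\}$ or $\emptyset$ beats $\{2\}$.
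\item If $\|w\|<\lambda$, then $\emptyset$ is selected.
\end{itemize}
Up to $o_P(1)$, the bootstrap frequencies of these events can be computed with $w=z+\zeta$ and $\lambda=\sqrt2$. [The Gaussian measure of a shrinking neighborhood of a line or a circle tends to zero uniformly over translations.]

The first event is increasing in $|w_1|$ and $|w_2|$, so its probability is smallest at $z=0$. There it is at least
\[
P(|\zeta_2|>2)+P(\sqrt2<|\zeta_2|\leq2)\,P(|\zeta_1|>\sqrt2)>0.06>\alpha .
\]
The same argument applies to variable $1$. Hence $\hat m_U=\mf$ with probability tending to one. On this event coverage fails only if $\hat m_L$ contains a variable with zero coefficient. Such a variable is omitted by at most a fraction $\alpha$ of the bootstrap models. Fix $\alpha'\in(\alpha,0.051)$.

Let $\theta=0$, so that $z\sim N(0,I_2)$. The third event has probability
\[
h_0(z)=e^{-\|z\|^2/2}E\bigl\{\cosh(z'\zeta)I(\|\zeta\|^2<2)\mid z\bigr\}
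\geq e^{-\|z\|^2/2}\bigl\{1-e^{-1}+\tfrac12(1-2e^{-1})\|z\|^2\bigr\}.
\]
If $\|z\|^2<3$, this exceeds $0.14$. If $\|z\|^2\geq3$, the last factor exceeds one. The probability of non-coverage is therefore at most
\[
P\{h_0(z)\leq\alpha'\}+o(1)\leq P(e^{-\|z\|^2/2}\leq\alpha')+o(1)=\alpha'+o(1).
\]

Now let exactly one coefficient vanish. By symmetry we may take $\theta_2=0$. Then $z_2\sim N(0,1)$ is independent of $z_1$, so the sign of $z_1z_2$ is a fair coin independent of $t=|z_2|$. The second event has probability
\[
h(z)=\Phi(z_1)g(z_2)+\Phi(-z_1)g(-z_2),\qquad g(x)=\Phi(-x)-\Phi(-x-\sqrt2).
\]
Since $g(-t)\geq g(t)$, we always have $h(z)\geq g(t)$. If $z_1z_2<0$, we even have
\[
h(z)\geq\bar g(t)=\tfrac12\{g(t)+g(-t)\}=\tfrac12\{\Phi(\sqrt2-t)-\Phi(-\sqrt2-t)\}.
\]
Both $g$ and $\bar g$ decrease on $[0,\infty)$, with $g(1.6)>0.053$ and $\bar g(2.6)>0.058$. The inequality $\Phi(-x-\sqrt2)\leq e^{-\sqrt2x-1}\Phi(-x)$ gives $g(t)\geq0.96\,\Phi(-t)$ for $t\geq1.6$, and $\bar g(t)\geq6.7\,\Phi(-t)$ for $t\geq2.6$. As $2\Phi(-t)$ is uniform on $(0,1)$, the probability of non-coverage is at most
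\[
P\{h(z)\leq\alpha'\}+o(1)\leq\frac{\alpha'}{0.96}+\frac{\alpha'}{6.7}+o(1)\leq1.2\,\alpha'+o(1).
\]
Letting $\alpha'$ decrease to $\alpha$ completes the proof.
\end{proof}

The designs in Proposition~\ref{p2} are nonsingular but badly conditioned. Proposition~\ref{p1} needs no such feature, as we now illustrate with $K=10$, the number of folds in Section 5.1 of \citet{Li}. Here $c_{10}=20/(3\pi)\approx2.122$. If $p=3$, $Q_{13}=Q_{23}=0$ and $\theta=(1,-1,0)'$, then $a=0$ and $H=2/(1-Q_{12})$. If $Q=I_p$, then $a=0$ and $H=p-1$ for every $\theta$ with exactly one zero.

Finally, let $Q_{ik}=0.5^{|i-k|}$. Then $Q^{-1}$ is tridiagonal, with diagonal $(4,5,\dots,5,4)/3$ and adjacent entries $-2/3$. If $\theta_1,\dots,\theta_{p-1}$ alternate in sign and $\theta_p=0$, we find $|a|=1/2$ and $H=(9p-15)/4$. The following table lists sufficient conditions for $q<\alpha$, and hence for limiting coverage zero in Proposition~\ref{p1}(a). Its last row comes from Part (c).

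\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Nominal level & $0.80$ & $0.90$ & $0.95$\\ \hline
Three regressors & $Q_{12}\geq0.82$ & $Q_{12}\geq0.91$ & $Q_{12}\geq0.96$\\
$Q=I_p$ & $p\geq12$ & $p\geq23$ & $p\geq44$\\
$Q_{ik}=0.5^{|i-k|}$ & $p\geq7$ & $p\geq12$ & $p\geq21$\\
Every $Q$ & $p\geq187$ & $p\geq588$ & $p\geq2066$\\ \hline
\end{tabular}
\end{center}

LPK simulated Gaussian regressors with $Q_{ik}=0.5^{|i-k|}$, taking $p=15$, $\alpha=0.1$ and $B=1000$. Almost every realization of such regressors is a design with limit $Q$. At $\theta=(1,-1,\dots,1,-1,0)'$ we have $H=30$ and $q\approx0.0707$. The coverage probability of the Lasso-based MCS thus tends to zero if $B\to\infty$. For $B=1000$, Chernoff's bound for the binomial tail shows that its upper limit is below $0.003$. If the tuning parameter is not recomputed and $B\to\infty$, Part (b) bounds the upper limit by $P(\chi_9^2\geq11.45)<0.25$. LPK cautioned that a wider search of the parameter space might turn up coverage far below their value $0.94$. In large samples, it does.

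Conservative selection therefore does not make the MCS valid for general designs once there are three regressors, at least within the class (\ref{crit}) under (C). For the cross-validated Lasso, even the fixed-parameter conclusion of Theorem 1 in \citet{Li} is lost. Our results are asymptotic, and they do not determine the coverage at the sample size $n=300$ used by LPK. They do not cover the adaptive Lasso, local minimizers of nonconvex criteria, or cross-validation over a grid that stays away from zero. The minimal coverage for AIC in the particular design of LPK also remains to be found.

\end{document}
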